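# The solutions of the Bellman equation in convex incentive problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bellman equation of a dynamic incentive problem can have many solutions. We classify those with bounded state spaces, for bounded convex problems in which any feasible plan can be postponed behind a default action. A solution is determined by the linear span of its state space, except at one threshold discount factor for each span. The true value function is an isolated solution, and is continuous in the discount factor, unless its state space has higher dimension than at every lower discount factor. With $I$ agents and $K$ shocks this happens at most $IK$ times. At all other discount factors, polyhedral constraints and a Lipschitz objective give summable multipliers and geometric convergence of value iteration from above, with no Slater condition.

## 1 Introduction

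Recursive methods replace a dynamic incentive problem with a Bellman equation. The state variable is a vector of utility promises or of utility weights, and Messner, Pavoni and Sleet (2012), henceforth MPS, show that conjugation carries one formulation into the other. In neither does discounting guarantee a unique solution. A candidate value function embodies a guess about which promises can be kept, its *state space*, and a pessimistic guess may confirm itself. This paper asks what the solutions are and how they change with the agents' discount factor $\beta$.

We work in the infinite horizon framework of MPS, with bounded convex data and candidate functions that have bounded state spaces. We add one assumption: there is an incentive-compatible default action, and a feasible plan remains feasible if it is preceded by a period of default. Pooling is such a default under hidden information. So is autarky under limited commitment, when it is the outside option.

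The solutions are then classified by linear subspaces. Each subspace $L$ has a threshold $\beta_L$. Below it there is no solution whose state space spans $L$, and above it there is exactly one. At the threshold there are either none or a continuum. In particular, at every discount factor with at most one exception, a solution whose state space has an interior is the true value function.

Dimension also governs the stability of the true value function. Call $\beta$ *critical* if the true state space has lower dimension at every lower discount factor. With $I$ agents and $K$ shocks there are at most $IK$ critical values. At any other $\beta$, the value function is an isolated solution, is continuous in the discount factor, and attracts value iteration from every guess whose state space surrounds the default promise. At a critical $\beta$ all three properties fail.

More is true if the constraints are polyhedral and the objective is Lipschitz. At a non-critical $\beta$ this convergence is geometric, and small errors in the constraints or the discount factor have proportional effects. Multipliers exist after every history and can be chosen so that their expected discounted size decays geometrically. No Slater condition is used, and the state space may have empty interior.

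Section 2 discusses earlier work and Section 3 sets out the framework. Section 4 gives the theorem of the alternative on which the results rest, and Section 5 classifies the solutions. Sections 6 and 7 treat polyhedral problems and approximation. Section 8 shows by example what the assumptions are needed for. The longer proofs are in Appendix A and the classical facts they use are in Appendix B.

## 2 Literature

A small example shows the issue. An agent runs a project of scale $a\in[0,1]$ and receives $w=a+\beta w'$. She will not abscond provided that $\beta w'\ge a$. If continuation promises lie in $[0,x]$, then current promises fill
$$[0,\ \beta x+\min\{1,\beta x\}].$$
For $\beta<1/2$ the only fixed point is $x=0$. For $\beta>1/2$ there is exactly one more, and for $\beta=1/2$ every $x\in[0,2]$ is fixed. With several promises one might expect many such thresholds, as the state space expands in one direction after another. We show that it can jump only by gaining a dimension.

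Abreu, Pearce and Stacchetti (1990) identify the equilibrium payoff set with the largest bounded self-generating set and prove that it is monotone in the discount factor. MPS obtain convergence of value iteration from above, and uniqueness among functions at a bounded distance from the true one (their Theorem 9 and Proposition 15; numbers refer to the 2011 working paper). Such functions share the closure of the true state space, so the multiplicity in the example is invisible within that class. Their Slater condition does not remove it, since it holds in the example at $\beta=1/2$.

The closest later results are sufficient conditions. Pavoni, Sleet and Messner (2018) make the dual Bellman operator a contraction in a Thompson-type metric, given bounding functions that satisfy strict inequalities. Marcet and Marimon (2019) use interiority and bounds on multipliers. Bloise and Siconolfi (2022) identify the value with the greatest fixed point of a Negishi operator and obtain uniqueness under an interiority restriction. Shen, Kübler and Zhou (2025) treat non-convex problems with lotteries and use a Slater condition for dual attainment. For recursive utility, Bloise, Le Van and Vailakis (2024) give a spectral radius condition for uniqueness. These papers allow features that we exclude, such as physical state variables. Within our class we replace sufficient conditions with a necessary and sufficient one, bound the number of its failures and describe the remaining fixed points.

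Several tools are borrowed. That a strict subsolution of a monotone concave operator yields geometric convergence is classical (Du 1990), and the same idea underlies Pavoni, Sleet and Messner (2018). Sets that are invariant with a margin, and polytopes that contract, are standard in control theory (Blanchini 1994; Rungger and Tabuada 2017). Our separation argument is in the style of Perron–Frobenius theory (Lemmens and Nussbaum 2012). The self-confirming caps on promises that arise at critical values resemble the debt limits of Hellwig and Lorenzoni (2009). The new step uses postponement to turn the absence of a strict subsolution into a loss of dimension.

## 3 An infinite horizon framework

### 3.1 Plans, promises and constraints

There are $I$ agents. Shocks $k\in\{1,\dots,K\}$ follow a Markov chain with transition probabilities $\pi_{jk}>0$. The social discount factor $\beta_P\in(0,1)$ is fixed, while the agents' discount factor $\beta\in(0,1)$ is a parameter. Dependence on $\beta$ is displayed only when needed.

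Promises lie in $\mathbb R^N$, and $X=(\mathbb R^N)^K$. A current choice consists of a profile of shock-contingent actions $a\in A$ and continuation promises $w'\in X$. Following shock $j$, it yields the expected social payoff $f_j(a)$ and delivers the promise
$$p_j(a,w')=r_j(a)+\beta P_jw'.$$
It is incentive-compatible if it belongs to
$$Z=\{(a,w')\in A\times X:\ g(a)+\beta Qw'\ge0\}.$$
Here $g:A\to\mathbb R^M$, and $Q$ and $P_j$ are linear. Each coordinate of $P_jw'$ is a convex combination of coordinates of $w'$. Hence $P=(P_j)_j:X\to X$ satisfies $(\beta P)^n\to0$.

This is the constraint system of MPS, Section 7.2. There the coordinates of $p_j$ are either the payoffs of an agent conditional on the current shock or their $\pi_{j\cdot}$-averages. Let $\bar N$ be the dimension of the span of all profiles $(p_j(a,w'))_j$ with $(a,w')\in A\times X$. It does not depend on $\beta$. In the MPS system a profile is a linear function of $IK$ conditional payoffs, so $\bar N\le IK$. With i.i.d. shocks and ex ante promises, $\bar N\le I$.

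**Assumption 1.** *(Convexity) $A$ is a compact convex subset of a Euclidean space. Each $r_j$ is linear. Each $f_j$ and each coordinate of $g$ is continuous and concave.*

A plan assigns an element of $A$ to each finite history. We write it as $\alpha=(a,\alpha_1',\dots,\alpha_K')$, where $\alpha_k'$ is the continuation after shock $k$. Its promises $R(\alpha)\in X$ and social payoffs $F(\alpha)$ are the bounded solutions of
$$R_j(\alpha)=p_j\big(a,(R_k(\alpha'_k))_k\big),\qquad F_j(\alpha)=f_j(a)+\beta_P\sum_k\pi_{jk}F_k(\alpha_k').$$
A plan is *feasible* if it and all of its continuations satisfy
$$\big(a,(R_k(\alpha_k'))_k\big)\in Z.\tag{1}$$

**Assumption 2.** *(i) (Default) $0\in A$ and $g(0)\ge0$. (ii) (Postponement) At every $\beta$, if $\alpha$ is feasible, then so is $(0,\alpha,\dots,\alpha)$.*

Thus actions and promises are measured relative to the default. Assumptions 1 and 2 are maintained through Section 7.

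The set $\Omega$ of feasible plans is convex, is compact in the product topology and contains the plan $0$. Put $\bar D=R(\Omega)$ and $D_j=R_j(\Omega)$. Postponement says that
$$x\in\bar D\ \Longrightarrow\ (0,x)\in Z\ \text{ and }\ \beta Px\in\bar D.\tag{2}$$
The true value function on the weight domain is
$$V_j(\zeta)=\max_{\alpha\in\Omega}\ F_j(\alpha)+\langle\zeta,R_j(\alpha)\rangle,\qquad\zeta\in\mathbb R^N.\tag{3}$$

### 3.2 Examples

**Example 1. Hidden information.** An agent privately observes i.i.d. or Markov taste shocks, as in Atkeson and Lucas (1992) or Fernandes and Phelan (2000). Actions are utilities from consumption in a compact interval, and the default is a constant allocation. A postponed plan ignores the first report, so its first incentive constraints hold with equality. The same argument applies to several agents with independent i.i.d. types and lotteries over finitely many allocations. □

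**Example 2. Limited commitment.** Agents share endowment risk and may leave for autarky, as in Kocherlakota (1996). Utility is continuous, increasing and concave on $\mathbb R_+$, and goods may be discarded. Actions are utilities net of autarky, and the constraints are $a^i_k+\beta w'_{k,i}\ge0$. Feasible promises are non-negative, so postponement behind autarky preserves feasibility. □

### 3.3 Bellman operators

A *family* is a tuple $Y=(Y_j)$ of subsets of $\mathbb R^N$. We write $w'\in Y$ if $w'_k\in Y_k$ for every $k$. Inclusions, sums, spans and support functions $\sigma_Y$ are taken componentwise. Define
$$(BY)_j=\{p_j(a,w'):\ (a,w')\in Z,\ w'\in Y\}.$$
The operator $B$ is monotone and preserves compactness and convexity. For $\lambda\in[0,1]$ and $\theta\beta\in(0,1)$,
$$B(\lambda Y+(1-\lambda)Y')\supset\lambda BY+(1-\lambda)BY',\qquad B(\lambda Y)\supset\lambda BY,\qquad B_{\theta\beta}Y=B_\beta(\theta Y).\tag{4}$$

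The dual Bellman operator, $T^{V,D}$ in MPS up to a rescaling of the weights, is
$$T_jW(\zeta)=\inf_{\eta\in\mathbb R^M_+}\ J_j(\zeta,\eta)+\Lambda_j^\eta W(\zeta),\tag{5}$$
where
$$J_j(\zeta,\eta)=\max_{a\in A}\ f_j(a)+\langle\zeta,r_j(a)\rangle+\langle\eta,g(a)\rangle,$$
$$\Lambda^\eta_jW(\zeta)=\beta_P\sum_k\pi_{jk}W_k(\zeta_k'),\qquad\zeta'_k=\frac{\xi_k}{\beta_P\pi_{jk}},\qquad\xi=\beta(P_j^\top\zeta+Q^\top\eta).$$
Formula (5) makes sense for any real-valued $W$, and shows that $T$ is monotone and concave in $W$.

Let $\tau(\zeta)=1+|\zeta|$ and $\|W\|=\sup_{j,\zeta}|W_j(\zeta)|/\tau(\zeta)$. Let $\mathbb V$ be the set of tuples of real-valued convex functions with finite norm. *Fixed point* will always mean a fixed point of $T$ in $\mathbb V$. The promise domain counterpart of $W\in\mathbb V$ is
$$W_j^\flat(w)=\inf_\zeta\ W_j(\zeta)-\langle\zeta,w\rangle.$$
Its effective domains form the *state space* $\Delta(W)$. By Fact B1, $\mathbb V$ corresponds exactly to the tuples of proper, upper semicontinuous, concave functions with bounded effective domains, and
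$$|\sigma_{\Delta_j(W)}(\zeta)-\sigma_{\Delta_j(W')}(\zeta)|\le\|W-W'\|\,|\zeta|.\tag{6}$$

Call a non-empty compact convex set of plans *recursive* if a plan belongs to it exactly when (1) holds and each $\alpha'_k$ belongs to it. The set $\Omega$ is recursive. The next lemma collects versions of standard facts and does not use postponement.

**Lemma 1.** *1) For $W\in\mathbb V$,*
$$T_jW(\zeta)=\sup_{(a,w')\in Z}\ f_j(a)+\langle\zeta,p_j(a,w')\rangle+\beta_P\sum_k\pi_{jk}W^\flat_k(w_k').\tag{7}$$
*Either $TW\equiv-\infty$, or $TW\in\mathbb V$ and $\Delta(TW)=B\Delta(W)$.*

*2) Maximization over a recursive set $\Omega'$ in (3) gives a fixed point with state space $(R_j(\Omega'))_j$. In particular, $V=TV$ and $D=BD$. Every bounded family with $Y\subset BY$ lies in $D$.*

*3) If $\beta_n\to\beta$ and $\{W^n\}\subset\mathbb V$ is norm bounded, then $T_{\beta_n}^nW^n\le V+\varepsilon_n\tau$ with $\varepsilon_n\to0$.*

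*Proof.* In Appendix A. □

By (7), $T$ is conjugate to the primal Bellman operator. Our statements about fixed points therefore hold on the promise domain as well.

## 4 Critical discount factors

Let $E=E(\beta)$ be the span of $D(\beta)$, and let $d(\beta)=\sum_j\dim E_j(\beta)$.

**Definition 1.** The discount factor $\beta$ is *critical* if $d(\beta')<d(\beta)$ for all $\beta'<\beta$. Otherwise it is *regular*.

**Lemma 2.** *$\bar D(\beta)$ increases with $\beta$, and there are at most $\bar N$ critical discount factors.*

*Proof.* Let $\alpha$ be feasible at $\theta\beta$, where $\theta<1$. Multiply its date $t$ actions by $\theta^t$, for $t=0,1,\dots$. Evaluated at $\beta$, the new plan has $\theta^t$ times the old date $t$ promises. It is feasible because $g$ is concave and $g(0)\ge0$. This proves monotonicity.

If $\beta_0<\beta_1<\dots<\beta_n$ and $\beta_1,\dots,\beta_n$ are critical, then $d$ increases strictly along this sequence. So does the span of $\bar D$, whose projections are the $E_j$. Hence $n\le\bar N$. □

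Let $\mathbb O_j$ be the closed unit ball of $E_j$, and let $\Sigma=\{(j,\zeta):\zeta\in E_j,\ |\zeta|=1\}$. For a probability measure $\mu$ on $\Sigma$, put
$$\mu[Y]=\int_\Sigma\sigma_{Y_j}(\zeta)\,d\mu(j,\zeta).$$

**Proposition 1.** *1) If $\beta$ is regular, there are a non-empty compact convex family $U\subset D$ and a $\delta>0$ with*
$$U+\delta\mathbb O\subset BU.\tag{8}$$
*2) If $\beta$ is critical, there is a probability measure $\mu$ on $\Sigma$ with $\mu[D]>0$ and*
$$\mu[BY]\le\mu[Y]\tag{9}$$
*for every compact convex family $Y\subset D$ such that $BY$ is non-empty.*

*Proof.* We show that (8) implies regularity, and that its impossibility implies both criticality and the existence of $\mu$.

Suppose (8) holds. For $\theta<1$ close to 1, $U\subset\theta(U+\delta\mathbb O)$. By (4), $U+\delta\mathbb O\subset B_{\theta\beta}(U+\delta\mathbb O)$. Lemma 1 gives $U+\delta\mathbb O\subset D(\theta\beta)$, so $\beta$ is regular.

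Suppose (8) holds for no $U$ and $\delta$. Then $\Sigma$ is non-empty, since otherwise $U=\{0\}$ would do. Consider the continuous functions on $\Sigma$ that lie below $\sigma_{BY}-\sigma_Y$ for some $Y$ as in part 2. By (4) they form a convex set. It misses the open cone of strictly positive functions. Separation and the Riesz representation theorem give a probability measure $\mu$ satisfying (9).

Let $x\in\bar D$, and regard $\{x\}$ as a family of singletons. By (2) and (9),
$$\mu[\{x\}]\ge\mu[\{\beta Px\}]\ge\dots\ge\mu[\{(\beta P)^nx\}]\to0.\tag{10}$$
Now suppose that $\beta'\le\beta$ and $\mu[D(\beta')]=0$. The function $\sigma_{D(\beta')}$ is continuous and non-negative, so it vanishes on the support of $\mu$. For $x\in\bar D(\beta')\subset\bar D$, the function $\langle\zeta,x_j\rangle$ is therefore non-positive on the support. Its integral is non-negative by (10), so it vanishes there. Thus
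$$\mu[D(\beta')]=0\ \Longrightarrow\ \zeta\perp D_j(\beta')\ \text{ for all }(j,\zeta)\in\operatorname{supp}\mu.\tag{11}$$

A unit vector of $E_j$ cannot be orthogonal to $D_j$, so $\mu[D]>0$. If $\beta'=\theta\beta<\beta$, then $D(\beta')=B(\theta D(\beta'))$ by (4). Hence $0\le\mu[D(\beta')]\le\theta\mu[D(\beta')]$ by (9). So $\mu[D(\beta')]=0$, and (11) gives $d(\beta')<d(\beta)$. □

The quantity $\mu[Y]$ is a measure of size that $B$ cannot increase and that any extra impatience drives to zero. Postponement enters through (10), which forces a state space of size zero to be flat.

## 5 Fixed points

### 5.1 The true value function

**Definition 2.** A function $W\in\mathbb V$ is *admissible* if there are $x\in\bar D$, $\lambda\in(0,1]$ and $c\in\mathbb R$ such that $W\ge\sigma_Y-c$, where $Y=(1-\lambda)\{x\}+\lambda D$.

Equivalently, $W^\flat$ is bounded below near the promises of some feasible plan, relative to $D$. Every $W\in\mathbb V$ with $W\ge V$ is admissible. So is every $W\in\mathbb V$ whose state spaces contain the origin in their interiors, for example $W_j(\zeta)=|\zeta|$.

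**Lemma 3.** *Let $W$ be a fixed point whose state space spans $L$. Then $\Delta(W)\subset D$, and $BL\subset L$ at every discount factor. Some $x\in\bar D$ has each $x_j$ in the interior of $\Delta_j(W)$ relative to $L_j$.*

*Proof.* In Appendix A. □

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*A) If $\beta$ is regular, then:*

1. *$V$ is an isolated fixed point, and the only one whose state space spans $E$.*
2. *$\|T^nW-V\|\to0$ for every admissible $W$. Convergence is geometric if $\Delta(W)\subset E$, and so always if each $D_j$ has an interior.*
3. *$\|V_{\beta'}-V\|\to0$ as $\beta'\to\beta$.*

*B) If $\beta$ is critical, then all three conclusions fail. There are distinct admissible fixed points $W^\lambda$, $\lambda\in(0,1]$, whose state spaces span $E$, with $W^1=V$ and $\|W^\lambda-V\|\to0$ as $\lambda\to1$. Moreover, $\inf_{\beta'<\beta}\|V_{\beta'}-V\|>0$.*

*Proof.* In Appendix A. □

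It follows that $\beta\mapsto V_\beta$ has at most $\bar N$ discontinuities. At a critical $\beta$, no metric makes $T$ a contraction on a norm neighborhood of $V$ in $\mathbb V$.

The functions $W^\lambda$ have a simple meaning. Cap future promises at a fraction $\lambda$ of their feasible extent in each direction in the support of $\mu$. Current promises then obey the same caps automatically. The Bellman equation cannot distinguish the capped problem from the original one.

### 5.2 All fixed points

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $L$ be a family of linear subspaces. There is a $\beta_L\in[0,1]$ such that the set of fixed points whose state space spans $L$ is*

1. *empty if $\beta<\beta_L$;*
2. *a singleton if $\beta>\beta_L$;*
3. *either empty or of the cardinality of the continuum if $\beta=\beta_L$.*

*The threshold does not depend on $f$ or $\beta_P$.*

*Proof.* By (4), whether $BL\subset L$ does not depend on $\beta$. If this inclusion fails, put $\beta_L=1$ and apply Lemma 3.

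Otherwise, add the constraint $w'\in L$ to the problem. This amounts to appending rows to $Q$ and zeros to $g$. Each plan feasible for the restricted problem has $R(\alpha)\in BL\subset L$, so its postponement is feasible for the restricted problem too. Assumptions 1 and 2 thus continue to hold. The restricted state space $D^L(\beta)$ lies in $L$ and increases with $\beta$. Let $\beta_L$ be the infimum of the $\beta$ at which it spans $L$, or 1 if there are none.

By (7), the original and restricted operators agree on functions whose state space lies in $L$. They therefore have the same fixed points with span $L$. Each of these has its state space in $D^L(\beta)$, so there are none unless $D^L(\beta)$ spans $L$.

If $\beta>\beta_L$, then $D^L(\beta)$ spans $L$ and $\beta$ is regular for the restricted problem. Theorem 1A gives exactly one fixed point. If $D^L(\beta_L)$ spans $L$, then $\beta_L$ is critical for the restricted problem, and Theorem 1B gives a continuum. □

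Since the thresholds do not involve $\beta_P$, the classification also applies when $\beta_P=\beta$.

**Corollary 1.** *For all but at most one $\beta$, any fixed point $W$ for which each $\Delta_j(W)$ has an interior equals $V$. If $N=1$ and $f_j$, $p_j$ and $\pi_{j\cdot}$ do not depend on $j$, then for all but at most one $\beta$ there are at most two fixed points.*

*Proof.* For the first claim take $L_j=\mathbb R^N$ and note that $\Delta(W)\subset\Delta(V)$. In the second case fixed points have identical components, so the only other possible span is $\{0\}$. Its threshold is 0 or 1. □

## 6 Polyhedral problems

Theorem 1 gives no rate when the initial guess contains promises outside $E$. Nor does it say that the infimum in (5) is attained. Linear constraints settle both matters.

**Assumption 3.** *(Polyhedrality) $A$ is a polytope, $g$ is affine and each $f_j$ is Lipschitz.*

Example 1 satisfies this assumption if the resource cost is Lipschitz. The state space $D$ is not assumed to be a polytope.

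**Proposition 2.** *Let Assumptions 1–3 hold and let $\beta$ be regular. There are constants $C$ and $\gamma<1$, and functions $\psi_j$ with $\tau/C\le\psi_j\le C\tau$, such that for each $(j,\zeta)$ the infimum defining $T_jV(\zeta)$ is attained at some $\eta$ with*
$$|\eta|\le C\psi_j(\zeta),\qquad\Lambda_j^\eta\psi(\zeta)\le\gamma\psi_j(\zeta).\tag{12}$$

*Proof.* In Appendix A. □

The margin in (8) can absorb any small disturbance within $E$. If a bounded path of promises transverse to $E$ could be sustained up to such disturbances, a small multiple of it would therefore be feasible, contrary to the definition of $E$. So transverse errors must contract.

Let $V_{\beta',\varepsilon}$ be the value function at discount factor $\beta'$ when $\varepsilon\ge0$ is added to every coordinate of $g$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\beta$ be regular. There are constants $C$ and $\gamma<1$ such that:*

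1. *For each admissible $W$ there is a $C_W$ with $\|T^nW-V\|\le C_W\gamma^n$.*
2. *$\|V_{\beta',\varepsilon}-V\|\le C(|\beta'-\beta|+\varepsilon)$ for all $\varepsilon\ge0$ and all $\beta'$ near $\beta$.*
3. *From any initial shock and weight $\zeta_0$, the minimizers of Proposition 2 generate weights and multipliers with*
$$\beta_P^t\,\mathbb E\big[|\zeta_t|+|\eta_t|\big]\le C\gamma^t(1+|\zeta_0|).$$

*Proof.* In Appendix A. □

MPS dualize one period at a time in part to avoid the question of summability. Part 3 shows that in polyhedral problems, outside at most $\bar N$ discount factors, their multipliers can be chosen summable.

## 7 Approximation

Numerical schemes, such as the inner and outer approximations of Judd, Yeltekin and Conklin (2003), make an error at each step. Let $\zeta^E$ be the orthogonal projection of $\zeta$ on $E_j$, and let $e_j(\zeta)=1+|\zeta^E|$. An *$\varepsilon$-iteration* is a sequence of real-valued functions with $W^{(0)}\in\mathbb V$, $W^{(0)}\ge V$ and
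$$TW^{(n)}-\varepsilon e\le W^{(n+1)}\le TW^{(n)}+\varepsilon\tau.$$
If each $D_j$ has an interior, the last condition is just $\|W^{(n+1)}-TW^{(n)}\|\le\varepsilon$.

**Corollary 2.** *1) Let $\beta$ be regular, and suppose that Assumption 3 holds or that each $D_j$ has an interior. There is a $C$ such that, for small $\varepsilon$, every $\varepsilon$-iteration satisfies $\limsup_n\|W^{(n)}-V\|\le C\varepsilon$.*

*2) Let $\beta$ be critical. For every $\varepsilon>0$, some $\varepsilon$-iteration starting at $V$ satisfies $\liminf_n\|W^{(n)}-V\|\ge\mu[D]>0$.*

*Proof.* In Appendix A. □

## 8 The role of the assumptions

In the following examples $K=1$, $f=0$ and $w=a+\beta w'$.

**Example 3. The bound $\bar N$ is attained.** Let $A=[0,1]^I$, with constraints $\beta w_i'\ge c_ia_i$ for distinct $c_i>0$. The supremum $\bar a$ of $a_i$ along a feasible plan satisfies $c_i\bar a\le\beta\bar a/(1-\beta)$. So $a_i\equiv0$ if $\beta<c_i/(1+c_i)$, while $a_i\equiv1$ is feasible otherwise. There are $I=\bar N$ critical values. □

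**Example 4. Postponement cannot be dropped.** Let $A=[0,1]^2$, with constraints $a_1\le\beta w_1'$ and $a_2\ge\beta w_2'$. They imply $w_1\le2\beta w_1'$ and $w_2\ge2\beta w_2'$. For each $s>0$, the feasible plans with $w_1\le sw_2$ at all dates therefore form a recursive set.

If $\beta\ge1/2$, the rule $a=w/2$, $w'=w/(2\beta)$ shows that its state space contains $\{w\in[0,2]^2:w_1\le sw_2\}$. So for every $\beta\ge1/2$ there is a continuum of fixed points whose state spaces have an interior. All other assumptions hold. So does the Slater condition of MPS, with $a=(0,1)$ and $w'=(1,0)$. □

**Example 5. Convexity cannot be dropped.** Let $A=\{0\}\cup\{1/n:n\ge1\}$, with constraint $\beta w'\ge a^2$. The largest feasible promise is $\bar a/(1-\beta)$, where $\bar a$ is the largest action not exceeding $\beta/(1-\beta)$. It jumps at each $\beta=1/(n+1)$. □

**Example 6. The geometric rate needs both polyhedrality and regularity.** Let $\beta=1/2$. First take $A=[0,1]$ and the constraint $\beta w'\ge a+a^2$. Then $D=\{0\}$, so $\beta$ is regular. The iterates $B^n[0,2]=[0,x_n]$ satisfy $x_{n+1}\ge x_n-x_n^2/4$, and so $x_n\ge2/(n+1)$.

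Next take $A=[0,1]^2$ and the linear constraints $\beta w_1'\ge a_1$ and $\beta w_2'\ge a_1+a_2$. They imply $w_1\le w_1'$ and $w_2\le w_2'-a_1$. Along a feasible plan $a_1$ is therefore summable. So $w_1$ is non-negative, non-decreasing and tends to zero, which means that $w_1=0$ on $D$. But for $n\ge1$ and $s=2/(n+1)$, the path $a_t=(s,ts/2)$, $w_t=(2s,(t+1)s)$ shows that $(2s,s)\in B^n[0,2]^2$.

In both cases, (6) shows that value iteration from the support function of the initial set has error at least of order $1/n$. □

## 9 Conclusion

In bounded convex incentive problems that permit postponement, a solution of the Bellman equation can be wrong for only two reasons. Its state space may omit a dimension, or the discount factor may take one of at most $\bar N$ critical values. Away from these values a strict subsolution relative to the span of the state space always exists, so it need not be assumed. Our constants are not explicit, and we give no general procedure for computing the thresholds. Unbounded utilities and physical state variables are not covered.

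## Appendix A: Proofs

The letter $C$ denotes a constant that may change from line to line. Let $c_0=\max_{j,a}|f_j(a)|/(1-\beta_P)$, so that $|F_j|\le c_0$ and $|V-\sigma_D|\le c_0$.

We use weak duality in the following form, which is immediate from (5). Let $W$ be real-valued, not necessarily convex. If $(a,w')\in Z$ and $u_k+\langle\cdot,w_k'\rangle\le W_k$ for all $k$, then
$$f_j(a)+\langle\zeta,p_j(a,w')\rangle+\beta_P\sum_k\pi_{jk}u_k\le T_jW(\zeta).\tag{13}$$

**Proof of Lemma 1.** 1) Let $h(a,w')$ be the objective in (7), defined on $A\times X$. It is proper, concave, upper semicontinuous and equal to $-\infty$ outside a compact set. Hence
$$\omega(u)=\sup\{h(a,w'):g(a)+\beta Qw'\ge u\}$$
is proper, concave, upper semicontinuous and non-increasing. By Fact B1, $\omega(0)=\inf_\eta\sup_u\{\omega(u)+\langle\eta,u\rangle\}$. The inner supremum is infinite unless $\eta\ge0$, in which case it is $J_j(\zeta,\eta)+\Lambda^\eta_jW(\zeta)$. This proves (7).

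The same compactness shows that
$$w\mapsto\sup\Big\{f_j(a)+\beta_P\sum_k\pi_{jk}W_k^\flat(w_k'):\ (a,w')\in Z,\ p_j(a,w')=w\Big\}$$
is concave and upper semicontinuous. Its effective domain is the bounded set $(B\Delta(W))_j$, which is empty for all $j$ or for none. If it is non-empty, the function is $(TW)_j^\flat$ by (7) and Fact B1.

2) Let $W$ be the value function of $\Omega'$. The function $w\mapsto\sup\{F_j(\alpha):\alpha\in\Omega',R_j(\alpha)=w\}$ is concave and upper semicontinuous, with effective domain $R_j(\Omega')$. So it is $W^\flat_j$. Maximizing first over each $\alpha'_k$ with $R_k(\alpha'_k)=w_k'$ shows that $W_j$ equals the right side of (7).

If $Y\subset BY$ is bounded and $w\in Y_j$, repeated selection from $Z$ produces a plan together with bounded promises that satisfy the recursion for $R$. These are the plan's true promises, so the plan is feasible and $w\in D_j$.

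3) Iterating (7) shows that $T^n_{\beta_n}W^n$ is the value of an $n$-period problem with terminal payoff $(W^n)^\flat$. Terminal payoffs are uniformly bounded above. Terminal promises, and hence all earlier promises, are uniformly bounded.

Suppose the claim fails. Then there are $j$, $\varepsilon>0$ and, along a subsequence, weights $\zeta_n$ and feasible $n$-period choices worth more than $V_j(\zeta_n)+\varepsilon\tau(\zeta_n)$. Pass to a further subsequence along which actions and promises converge at every history. The limit is a plan $\alpha$ that is feasible at $\beta$, and the initial promises converge to $R_j(\alpha)$. The choices are then worth at most
$$F_j(\alpha)+\langle\zeta_n,R_j(\alpha)\rangle+o(1)\tau(\zeta_n)\le V_j(\zeta_n)+o(1)\tau(\zeta_n),$$
a contradiction. □

**Proof of Lemma 3.** Let $Y=\Delta(W)$. By Lemma 1, $Y=BY\subset D$. The set
$$\bar Y=\{(p_j(a,w'))_j:\ (a,w')\in Z,\ w'\in Y\}$$
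is convex, lies in $\bar D$ and has projections $Y_j$. By (2), $\beta P\bar Y\subset\bar Y$. So $0$ is in the closure of $\bar Y$, and $L_j$ is the affine hull of $Y_j$. Take $x$ in the relative interior of $\bar Y$. By Fact B2, $x_j$ is interior to $Y_j$ relative to $L_j$.

Let $(a,w')\in Z$ with $w'\in L$. For small $t>0$, the choice $(1-t)(0,x)+t(a,w')$ lies in $Z$ and has continuation promises in $Y$. Hence $(1-t)\beta P_jx+tp_j(a,w')\in L_j$. Since $\beta P_jx\in L_j$, we get $p_j(a,w')\in L_j$. Thus $BL\subset L$, and by (4) this holds at every discount factor. □

**Proof of Theorem 1.** If $\Sigma$ is non-empty, let $\varepsilon_0=\min_\Sigma\max_{w\in D_j}|\langle\zeta,w\rangle|>0$. Suppose $W\in\mathbb V$ and $\Delta(W)\subset D$ does not span $E$. Then some $(j,\zeta)\in\Sigma$ has $\zeta\perp\Delta_j(W)$, and (6) applied to $\pm\zeta$ gives
$$\|W-V\|\ge\varepsilon_0.\tag{14}$$

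*Part A. Step 1: contraction towards $V$.* Fix $c>c_0$. By (13), for each compact convex $Y$ with $BY$ non-empty,
$$T(\sigma_Y-c)\ge\sigma_{BY}-c+(1-\beta_P)(c-c_0).\tag{15}$$
Take $U$ and $\delta$ from (8). Put $\underline V=\sigma_U-c$ and $\phi=V-\underline V$. By (15), $T\underline V\ge\underline V+\delta'e$ for some $\delta'>0$. Since $V\ge\underline V$, we have $V\ge T\underline V$. Thus $\delta'e\le\phi\le Ce$, and
$$T(V-\phi)\ge V-\rho\phi\tag{16}$$
for some $\rho\in(0,1)$. The functions $V_j$ and $\phi_j$ depend on $\zeta$ only through $\zeta^E$.

Apply concavity of $T$ to the identities $V-s\phi=(1-s)V+s(V-\phi)$ and $V=\frac1{1+s}(V+s\phi)+\frac s{1+s}(V-\phi)$. This gives
$$T(V-s\phi)\ge V-\rho s\phi\quad(0\le s\le1),\qquad T(V+s\phi)\le V+\rho s\phi\quad(s\ge0).\tag{17}$$

*Step 2: convergence.* Let $W$ be admissible with data $x$, $\lambda$ and $c'$. We may take $c'>c_0$. Put $Y^n=(1-\lambda)\{(\beta P)^nx\}+\lambda D$. By (2) and (4), $Y^{n+1}\subset BY^n$. By (15), $T^nW\ge\sigma_{Y^n}-c'$.

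The vectors $(\beta P)^nx$ lie in $E$ and tend to zero, and $D\supset BU\supset U+\delta\mathbb O$. So $Y^n\supset\lambda U$ for large $n$. By (4), the pair $(\lambda U,\lambda\delta)$ also satisfies (8). Step 1, applied to this pair and $c'$, gives $T^nW\ge V-s_ne$ with $s_n\to0$. Eventually, then, $T^nW\ge V-\phi$, and (17) yields
$$T^nW\ge V-C_W\rho^n\phi.\tag{18}$$
With Lemma 1(3) this proves convergence. If $\Delta(W)\subset E$, then $W\le V+s\phi$ for some $s\ge0$, and (17) gives $T^nW\le V+\rho^ns\phi$.

*Step 3: uniqueness.* Let $W$ be a fixed point whose state space spans $E$, and take $x$ from Lemma 3. For small $\lambda$, the set $(1-\lambda)x_j+\lambda D_j$ is a compact subset of the relative interior of $\Delta_j(W)$. By Fact B2, $W_j^\flat$ is bounded on it. So $W$ is admissible, and $W=V$ by Step 2. Every other fixed point satisfies (14), so $V$ is isolated.

*Step 4: continuity.* Let $\beta'=\theta\beta$. By (5), $T_{\beta'}W=T[W(\theta\,\cdot)]$. For $s\in[0,1]$, the function $V-s\phi=(1-s)V+s\underline V$ belongs to $\mathbb V$ and is Lipschitz in $\zeta^E$, uniformly in $s$. Hence
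$$(V-s\phi)(\theta\,\cdot)\ge V-(s+t)\phi,\qquad t=C|\theta-1|.$$
For $t\le1-\rho$, choose $s=\rho t/(1-\rho)$. Then $s+t\le1$, and (17) gives $T_{\beta'}(V-s\phi)\ge V-s\phi$. Iterating and applying Lemma 1(3) at $\beta'$, we obtain
$$V_{\beta'}\ge V-C|\beta'-\beta|\,\phi\tag{19}$$
for $\beta'$ near $\beta$. For the upper bound, let $\beta_n\to\beta$ and apply Lemma 1(3) with $W^n=V_{\beta_n}$.

*Part B.* Take $\mu$ from Proposition 1. For $\lambda\in(0,1]$ define
$$Y^\lambda_j=\{w\in D_j:\ \langle\zeta,w\rangle\le\lambda\sigma_{D_j}(\zeta)\text{ whenever }(j,\zeta)\in\operatorname{supp}\mu\}.$$
Then $\lambda D\subset Y^\lambda$ and $\mu[Y^\lambda]=\lambda\mu[D]$. By (4), $\lambda D\subset BY^\lambda\subset D$. The continuous function $\sigma_{BY^\lambda}-\lambda\sigma_D$ is thus non-negative, and its integral is non-positive by (9). It vanishes on the support of $\mu$, so $BY^\lambda\subset Y^\lambda$.

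Let $\Omega^\lambda$ consist of the feasible plans that, along with all of their continuations, have $R(\cdot)\in Y^\lambda$. It is compact and convex and contains $\lambda\Omega$. Since $BY^\lambda\subset Y^\lambda$, it is recursive. Its value function $W^\lambda$ is a fixed point with $\lambda D\subset\Delta(W^\lambda)\subset Y^\lambda$ and $W^\lambda\ge\sigma_{\lambda D}-c_0$. So $W^\lambda$ is admissible, its state space spans $E$, and
$$\mu[\Delta(W^\lambda)]=\lambda\mu[D].\tag{20}$$
Since $\mu[D]>0$, these fixed points are distinct.

For $t\in(0,1]$ we have $t\Omega^\lambda\subset\Omega^{t\lambda}\subset\Omega^\lambda$. Concavity of $F$ gives $W^{t\lambda}\ge tW^\lambda-(1-t)c_0$. As $W^\lambda\le V\le Ce$,
$$W^\lambda-C(1-t)e\le W^{t\lambda}\le W^\lambda.\tag{21}$$
Since $W^1=V$, this proves that $W^t\to V$ as $t\to1$. Finally, (14) applies to $V_{\beta'}$ for each $\beta'<\beta$. □

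**Proof of Proposition 2.** Keep $U$, $\delta$, $\phi$ and $\rho$ from the last proof. The superscript $\perp$ denotes projection on the relevant $E_j^\perp$.

*Step 1: weights in $E_j$.* Let $\zeta\in E_j$, and let $h$ be the objective in (7) for $W=V$. For $(a,w')\in A\times D$, let $v=v(a,w')\ge0$ be the largest violation of an incentive constraint. The polyhedron $Z\cap(A\times E)$ contains 0. By Fact B3 it contains a point $(\hat a,\hat w')$ within distance $Cv$ of $(a,w')$. Since $\hat w'-w'\in E$,
$$V_k^\flat(w_k')+\langle\cdot,\hat w_k'\rangle\le V_k+Cv\,\phi_k.$$
Apply (13) to $(\hat a,\hat w')$ and $V+Cv\phi$, and then use (17). As $f_j$ and $p_j$ are Lipschitz and $1+|\zeta|\le C\phi_j(\zeta)$, we get
$$h(a,w')-C\phi_j(\zeta)\,v(a,w')\le V_j(\zeta)\qquad\text{on }A\times D.$$
The left side is the minimum of $h+\langle\eta,g(a)+\beta Qw'\rangle$ over $\eta\ge0$ with $\sum_m\eta_m\le C\phi_j(\zeta)$. By Fact B4, some $\eta^1$ in this set satisfies $J_j(\zeta,\eta^1)+\Lambda^{\eta^1}_jV(\zeta)\le V_j(\zeta)$. So $\eta^1$ is a minimizer. By (16),
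$$\Lambda_j^{\eta^1}\phi(\zeta)=V_j(\zeta)-\big[J_j(\zeta,\eta^1)+\Lambda_j^{\eta^1}\underline V(\zeta)\big]\le V_j(\zeta)-T_j\underline V(\zeta)\le\rho\phi_j(\zeta).\tag{22}$$

*Step 2: there are no bounded transverse paths.* Let $\widehat Z$ be the cone generated by $Z$. It is the polyhedral cone defined by $a\in\operatorname{cone}A$ and those incentive constraints $m$ for which $g^m(0)=0$. Its elements of sufficiently small norm belong to $Z$. Define the closed convex cones
$$\mathcal N_j=\{(p_j(a,w')^\perp,\ w'^\perp):\ (a,w')\in\widehat Z\}.$$
For $Y\subset E^\perp$, put $(HY)_j=\{z:(z,z')\in\mathcal N_j\text{ for some }z'\in Y\}$. We claim that
$$Y\subset E^\perp\text{ bounded},\quad0\in Y\subset HY\quad\Longrightarrow\quad Y=\{0\}.\tag{23}$$

By Fact B3, each $z\in Y_j$ equals $p_j(a,w')^\perp$ for some $(a,w')\in\widehat Z$ with $w'^\perp\in Y$, where $|(a,w')|$ and $|p_j(a,w')|$ are at most a constant $C_1$ independent of $z$. For small $\varepsilon>0$, all of the points $\varepsilon(a,w')$ lie in $Z$. So the family $Y'=\varepsilon Y+C_1\varepsilon\mathbb O$ satisfies $Y'\subset BY'+2C_1\varepsilon\mathbb O$. If $2C_1\varepsilon\le\delta$, then (8) and (4) give
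$$\tfrac12U+\tfrac12Y'\subset\tfrac12(U+\delta\mathbb O)+\tfrac12BY'\subset B\big(\tfrac12U+\tfrac12Y'\big).$$
By Lemma 1 the left side lies in $D\subset E$. This proves (23).

*Step 3: a contracting polytope.* By (23), $(z,0)\in\mathcal N_j$ implies $z=0$. Since $\mathcal N_j$ is a closed cone, $|z|\le C|z'|$ on it. Let $\mathbb O^\perp$ be the family of unit balls of $E^\perp$. Define $G^0=\{0\}$ and $G^{n+1}=\mathbb O^\perp+HG^n$. These families are convex, bounded and increasing. Let $b_n=\sup\{|z|:z\in\bigcup_jG_j^n\}$.

Suppose $b_n\to\infty$. Let $Y_j$ be the set of limits of sequences $z_i/b_{n_i}$ with $z_i\in G_j^{n_i}$ and $n_i\to\infty$. The family $Y$ is bounded and contains 0, and some $Y_j$ contains a unit vector. Each $z_i$ is within distance 1 of a point $u_i$ with $(u_i,z_i')\in\mathcal N_j$ for some $z'_i\in G^{n_i}$. Dividing by $b_{n_i}$ and passing to a subsequence shows that $Y\subset HY$. This contradicts (23).

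So $G^\infty=\bigcup_nG^n$ is bounded, say by $b>0$, and $\mathbb O^\perp+HG^\infty\subset G^\infty$. It follows that $(1+1/b)HG^\infty\subset G^\infty$. Since $G^\infty$ is convex and contains $\mathbb O^\perp$, there is a family of polytopes $G$ with $G^\infty\subset G\subset(1+\frac1{2b})G^\infty$. As $H$ is monotone and positively homogeneous,
$$\mathbb O^\perp\subset G,\qquad HG\subset\rho_1G,\qquad\rho_1=\frac{2b+1}{2b+2}<1.$$

*Step 4: weights in $E_j^\perp$.* Let $\zeta\in E_j^\perp$. Consider the linear program of maximizing $\langle\zeta,p_j(a,w')\rangle$ over $(a,w')\in\widehat Z$ with $w'\in E+G$. It is feasible, and its value is at most $\rho_1\sigma_{G_j}(\zeta)$. By Carathéodory's theorem it has optimal multipliers supported on linearly independent constraints. There are finitely many such sets of constraints, so these multipliers have norm at most $C|\zeta|$.

Let $\eta^2$ collect the multipliers on the incentive constraints, with $\eta^2_m=0$ if $g^m(0)>0$. Put $\xi^2=\beta(P_j^\top\zeta+Q^\top\eta^2)$. For all $a\in\operatorname{cone}A$ and $w'\in E+G$,
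$$\langle\zeta,r_j(a)\rangle+\langle\eta^2,g(a)\rangle+\langle\xi^2,w'\rangle\le\rho_1\sigma_{G_j}(\zeta).$$
First set $w'=0$ and scale $a$, then set $a=0$. This gives
$$\langle\zeta,r_j(a)\rangle+\langle\eta^2,g(a)\rangle\le0\ \text{ on }A,\qquad\xi^2\in E^\perp,\qquad\sum_k\sigma_{G_k}(\xi_k^2)\le\rho_1\sigma_{G_j}(\zeta).\tag{24}$$

*Step 5: general weights.* Write $\zeta=\zeta^E+\zeta^\perp$. Take $\eta^1$ for $\zeta^E$ and $\eta^2$ for $\zeta^\perp$, and put $\eta=\eta^1+\eta^2$. Then $|\eta|\le C\tau(\zeta)$. By (24), $J_j(\zeta,\eta)\le J_j(\zeta^E,\eta^1)$. The continuation weights generated by $(\zeta,\eta)$ and $(\zeta^E,\eta^1)$ differ by an element of $E^\perp$, which affects neither $V$ nor $\phi$. So $\eta$ is a minimizer, and $\Lambda_j^\eta\phi(\zeta)\le\rho\phi_j(\zeta)$ by (22).

Sublinearity of $\sigma_G$, the bound on $\eta^1$ and (24) give
$$\Lambda^\eta_j\sigma_G(\zeta)\le C_2\phi_j(\zeta)+\rho_1\sigma_{G_j}(\zeta)$$
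for a constant $C_2$. Choose $\kappa>0$ with $\rho+\kappa C_2<1$. Then $\psi=\phi+\kappa\sigma_G$ is comparable to $\tau$ and satisfies (12) with $\gamma=\max\{\rho+\kappa C_2,\rho_1\}$. □

**Proof of Theorem 3.** Evaluating (5) at the minimizer of Proposition 2 gives
$$T(V+s\psi)\le V+\gamma s\psi,\qquad s\ge0.\tag{25}$$
Every $W\in\mathbb V$ lies below some $V+s\psi$, and $\gamma\ge\rho$. So (25) and (18) prove part 1.

For part 2, write $W=V_{\beta',\varepsilon}$ and $\theta=\beta'/\beta$. Since $W\ge V_{\beta'}$, the lower bound follows from (19). Let $s\ge0$ be the least number with $W\le V+s\psi$. Promises are bounded uniformly in $\varepsilon$ and in $\beta'$ near $\beta$, so $W(\theta\,\cdot)\le V+(s+C|\theta-1|)\psi$. By Lemma 1, $W$ solves the Bellman equation of the perturbed problem. Evaluating that equation at the same minimizer gives
$$W_j(\zeta)\le J_j(\zeta,\eta)+\varepsilon\sum_m\eta_m+\Lambda_j^\eta[W(\theta\,\cdot)](\zeta)\le V_j(\zeta)+\big(\gamma s+C|\theta-1|+C\varepsilon\big)\psi_j(\zeta).$$
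Hence $(1-\gamma)s\le C(|\theta-1|+\varepsilon)$.

For part 3, let $k_t$ be the shock process. Iterating (12) gives $\beta_P^t\mathbb E[\psi_{k_t}(\zeta_t)]\le\gamma^t\psi_{k_0}(\zeta_0)$, while $|\zeta_t|+|\eta_t|\le C\psi_{k_t}(\zeta_t)$. □

**Proof of Corollary 2.** 1) Inequality (25) holds under Assumption 3. If each $D_j$ has an interior, it holds with $\psi=\phi$ and $\gamma=\rho$, by (17). Induction gives $V-s_n\phi\le W^{(n)}\le V+t_n\psi$, where
$$s_0=0,\qquad s_{n+1}=\rho s_n+C\varepsilon,\qquad t_{n+1}=\gamma t_n+C\varepsilon.$$
The induction requires $s_n\le1$, which holds if $C\varepsilon\le1-\rho$. Letting $n\to\infty$ proves the claim.

2) Take $W^{(n)}=W^{\lambda_n}$ with $\lambda_n=t^n$. By (21), this is an $\varepsilon$-iteration when $t<1$ is close to 1. By (6) and (20), $\|W^{(n)}-V\|\ge(1-t^n)\mu[D]$. □

## Appendix B: Background results

All spaces in this appendix are Euclidean.

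**Fact B1.** (Rockafellar 1970, Theorems 12.2 and 13.3.) If $h$ is proper, concave and upper semicontinuous and $W(\zeta)=\sup_w\{h(w)+\langle\zeta,w\rangle\}$, then $h(w)=\inf_\zeta\{W(\zeta)-\langle\zeta,w\rangle\}$. Every real-valued convex $W$ arises in this way, and $\lim_{t\to\infty}W(t\zeta)/t$ is then the support function of the effective domain of $h$.

**Fact B2.** (Rockafellar 1970, Theorems 6.2, 6.6 and 10.1.) A non-empty convex set has a non-empty relative interior, and a linear map carries it onto the relative interior of the image. A proper concave function is continuous on the relative interior of its effective domain.

**Fact B3.** (Hoffman 1952.) For each matrix $\Gamma$ there is a constant $C$ such that, whenever $\{y:\Gamma y\le b\}$ is non-empty, the distance from any $x$ to this set is at most $C|(\Gamma x-b)^+|$.

**Fact B4.** (Sion 1958.) Let $\mathcal L(x,y)$ be real-valued on a product of non-empty compact convex sets. If it is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, then $\max_x\min_y\mathcal L=\min_y\max_x\mathcal L$.
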